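\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Eb{\mathbf{E}}
\def\Ab{\mathbf{A}}
\def\Fb{\mathbf{F}}
\def\Sb{\mathbf{S}}
\def\Ind{\mathbf{1}}
\def\eps{\varepsilon}
\def\hv{\widehat\vartheta}
\def\dist{\operatorname{dist}}

\begin{document}
\title{Symmetry and the limits of the wrapping hull\\ framework for volume estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The wrapping hull framework estimates the volume of a set from Poisson points of intensity $\lambda$, assuming only that the set belongs to an intersection stable class. This paper finds the best rates such a class can have when it has no preferred position or orientation. We consider closed sets in $\R^d$, $d\ge2$, observed in the unit cube. If the class is invariant under rigid motions and has a member other than $\R^d$ of positive volume, its minimax mean squared error is never of smaller order than $\lambda^{-(d+3)/(d+1)}$, the rate for convex sets. The lower bound holds for all large $\lambda$ if such a member has an interior point, and along a sequence otherwise. This distinction is necessary: we construct a motion invariant class whose risk oscillates between $\lambda^{-2}$ and $\lambda^{-1}$, up to logarithms. Under translation invariance alone, a risk $o(\lambda^{-5/3})$ forces every member to have a null boundary and an interior with convex components, and the exponent $5/3$ is sharp. A risk $O(\lambda^{-2})$ forces these components to be polyhedra with normals in a fixed finite set.
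\end{abstract}

\section{Introduction}

Optimal rates for estimating the volume of a set from uniformly scattered points have mostly been found one class of sets at a time. Sets with H\"older boundaries were treated by \citet{KT}, \citet{Gayraud} and \citet{RS}. For convex sets the minimax mean squared error from $n$ points is of order $n^{-(d+3)/(d+1)}$, see \citet{Gayraud} and, for the Poisson model, \citet{BR}. \citet{APR} obtained the corresponding rate under a rolling ball condition.

\citet{Baldin} proposed a framework in which the only assumption is that the class is stable under intersections. Its estimators are built from the \emph{wrapping hull}, the smallest member of the class containing the data. \citet{LM} extended the construction to abstract hull operators, and \citet{CDH} gave general error bounds for related leave-one-out estimators. These results describe particular estimators. The only minimax lower bound we know of for a general intersection stable class is Theorem~3.4 in \citet{Baldin}, which places the risk between the orders $\lambda^{-2}$ and $\lambda^{-1}$.

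The classes in that paper which beat the convex rate, concentric sets and polytopes with fixed normals, single out a centre or some directions. It is natural to ask whether this is necessary, or whether some other choice of shapes gives a faster rate without reference to a coordinate system.

\subsection{Main contribution and structure of the paper}

We observe the points $X_1,\dots,X_N$ of a Poisson point process (PPP) of intensity $\lambda$ on a set $A\subseteq\Eb=[0,1]^d$, $d\ge2$. Here $A=F\cap\Eb$, and $F$ belongs to an intersection stable family $\Fb$ of closed subsets of $\R^d$. The minimax risk is
\[
R_\lambda=\inf_{\hv}\ \sup_{F\in\Fb}\ \E_{F\cap\Eb}\big[(\hv-|F\cap\Eb|)^2\big].
\]
The estimators may use $\lambda$, so lower bounds also apply to data-driven estimators. Call a member \emph{proper} if it differs from $\R^d$. For a translation invariant family we prove the following.
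\begin{itemize}
\item If some member has a boundary of positive volume, then $R_\lambda\ge\lambda^{-1}(\log\lambda)^{-3}$ along a sequence $\lambda\to\infty$ (Theorem~\ref{ThmRough}).
\item If the interior of some member has a non-convex component, then $R_\lambda\gtrsim\lambda^{-5/3}$ for all large $\lambda$ (Theorem~\ref{ThmNonconvex}).
\item If $R_\lambda=O(\lambda^{-2})$, then all components of the interiors of members are polyhedra with normals in one finite set (Theorem~\ref{ThmParametric}).
\item If the family is also rotation invariant and has a proper member of positive volume, then $R_\lambda\gtrsim\lambda^{-(d+3)/(d+1)}$ along a sequence. This holds for all large $\lambda$ if a proper member has an interior point (Theorem~\ref{ThmMotion}).
\end{itemize}
Thus convexity, although not needed to construct the estimators, is forced by fast rates once the class is translation invariant.

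Section~\ref{SecGeneral} proves a lower bound valid for every intersection stable class. Sections~\ref{SecTranslation} and~\ref{SecMotion} derive the four statements from it. Section~\ref{SecClasses} shows that the powers of $\lambda$ are sharp. It also gives a motion invariant family with members of positive volume for which $R_\lambda\lesssim\lambda^{-2}(\log\lambda)^{12}$ along a sequence (Theorem~\ref{ThmExample}). Hence the words ``along a sequence'' cannot be removed from the first or the last statement. In the same example the oracle estimator of \citet{Baldin} has worst case risk at least $1/(2\lambda)$ for every $\lambda$. The two longest proofs are in the Appendix.

\subsubsection{A simple planar example}

Rectangles with sides parallel to the axes are stable under intersections and translations. They have four parameters, and their area can be estimated with risk $O(\lambda^{-2})$. Allowing rotations seems to add only one parameter. However, intersections of rotated rectangles produce all compact convex sets, and the risk rises to the order $\lambda^{-5/3}$. If we forbid rotations but admit the translates of one L-shaped set, intersections produce staircases with arbitrarily many steps. Our theorems quantify this growth without assuming anything about the shape or regularity of the initial sets.

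\subsection{Relationship to the work on lower bounds for specific classes}

The lower bounds of \citet{Gayraud} and \citet{APR} perturb an explicit body at many disjoint places. The latter authors remove a random collection of caps from a ball and apply Le Cam's method with a second moment bound. Proposition~\ref{PropCuts} adapts this argument to overlapping pieces, and the last step of the proof of Theorem~\ref{ThmMotion} is the familiar cap construction. The new difficulty is to find removable pieces when all we are given is one arbitrary closed set and its translates.

For this we use erosions, a basic operation of mathematical morphology \citep{Matheron}. Describing a set by the open sets it avoids goes back to the trapping systems of \citet{Kendall}. The triangle used to locate non-convexity in the Appendix is a classical device from the study of local convexity, cf.\ \citet{Tietze}.

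Our bounds concern the worst case over a class in the PPP model. They do not exclude faster rates at particular sets, and we do not claim that the powers of the logarithms are optimal.

\section{Invariant classes and a general lower bound}
\label{SecGeneral}

The following assumption is in force throughout.

\begin{assumption}
$\Fb$ is a family of closed subsets of $\R^d$, $d\ge2$, which contains $\varnothing$ and $\R^d$ and is closed under arbitrary intersections.
\end{assumption}

The parameter class $\Ab=\{F\cap\Eb:F\in\Fb\}$ then satisfies Assumption~2.1 of \citet{Baldin}. Conversely, every such class arises from $\Fb=\Ab\cup\{\R^d\}$. We call $\Fb$ \emph{translation invariant} if it contains all translates of its members, and \emph{motion invariant} if it also contains their rotations. A translation invariant family contains every \emph{erosion}
\[
\{x:x+S\subseteq F\}=\bigcap_{s\in S}(F-s),\qquad F\in\Fb,\ S\subseteq\R^d .
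\]
We write $B(x,r)$ for a closed ball and $F^\circ$ for the interior of $F$. Constants implied by $O(\cdot)$, $\lesssim$ and $\asymp$ may depend on $d$ and $\Fb$.

\begin{definition}
A \emph{cut} of $A\in\Ab$ is a set $A\setminus F$ with $F\in\Fb$.
\end{definition}

Removing any collection of cuts from $A$ leaves a member of $\Ab$. The next result bounds the risk by the effective volume $W$ over which small cuts can be spread.

\begin{proposition}
\label{PropCuts}
Let $(C_t)_{t\in T}$ be cuts of $A\in\Ab$ with $|C_t|\le1/\lambda$, indexed by a finite measure space $(T,\mu)$, such that $\{(t,x):x\in C_t\}$ is measurable. Put
\[
q(x)=\mu\{t:x\in C_t\},\qquad W=\frac{(\int q)^2}{\int q^2}\qquad(0/0=0).
\]
There are absolute constants $c_0,c_1>0$ such that $\lambda W\ge c_1$ implies $R_\lambda\ge c_0W/\lambda$.
\end{proposition}

\begin{proof}
Take $c_1=72^2$. Rescale $\mu$ so that $\lambda\int q^2=1$. Then $M:=\lambda\int q=\sqrt{\lambda W}\ge72$. Let $\Pi$ be a PPP on $T$ with intensity measure $\mu$, and put
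\[
D=\bigcup_{t\in\Pi}C_t,\qquad Y=\sum_{t\in\Pi}\lambda|C_t| .
\]
The variable $Y$ has mean $M$ and variance at most $M$. Since $\E[\lambda|D|]=\lambda\int(1-e^{-q})\ge M-1/2$, the non-negative variable $Y-\lambda|D|$ has mean at most $1/2$. Also $\E[\lambda\int_Dq]\le\lambda\int q^2=1$. By the Chebyshev and Markov inequalities, the event
\begin{equation}
\label{good}
\lambda|D|\ge M/2,\qquad \lambda\int_Dq\le4
\end{equation}
has probability at least $1-16/M-2/M-1/4\ge1/2$. Let $\pi$ be the law of $D$ given \eqref{good}, and let $\overline\P=\int\P_{A\setminus D}\,\pi(dD)$.

The density of $\P_{A\setminus D}$ with respect to $\P_A$ is $L_D=e^{\lambda|D|}\Ind(\text{no point lies in }D)$, so $\E_A[L_DL_{D'}]=e^{\lambda|D\cap D'|}$. Fix $D$ satisfying \eqref{good}. For $D'$ with the unconditional law, the inequality $e^y-1\le2y$ on $[0,1]$ gives
\[
\E\, e^{\lambda|D\cap D'|}\le\exp\int\big(e^{\lambda|D\cap C_t|}-1\big)\mu(dt)\le\exp\Big(2\lambda\int_Dq\Big)\le e^8 .
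\]
Hence $\E_A[(d\overline\P/d\P_A)^2]\le K:=2e^8$.

Given an estimator, let $H=\{\hv\le|A|-M/(4\lambda)\}$. If $\P_A(H)\ge1/(4K)$, its risk at $A$ is at least $M^2/(64K\lambda^2)$. Otherwise $\overline\P(H)\le1/2$ by the Cauchy--Schwarz inequality. On $H^c$ the error at $A\setminus D$ exceeds $M/(4\lambda)$, so the Bayes risk under $\pi$ is at least $M^2/(32\lambda^2)$. Finally, $M^2=\lambda W$.
\end{proof}

We shall often choose $A$ and the cuts at random. By the Cauchy--Schwarz inequality, some realisation then satisfies
\begin{equation}
\label{average}
W\ge\Big(\E\int q\Big)^2\Big/\ \E\int q^2 .
\end{equation}

\begin{corollary}
\label{CorCuts}
Let $C_1,\dots,C_m$ be cuts of $A\in\Ab$ with $|C_j|\le1/\lambda$ and $|C_j\setminus\bigcup_{i\ne j}C_i|\ge\kappa/\lambda$ for all $j$, where $\kappa>0$. If $\kappa^2m\ge2c_1$, then $R_\lambda\ge c_0\kappa^2m/(2\lambda^2)$.
\end{corollary}

\begin{proof}
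Remove each $C_j$ from $A$ independently with probability $1/2$. Intersect the other cuts with the remaining set, and let $\mu$ be the counting measure. If $x$ lies in $n(x)$ of the original cuts, then $q(x)=n(x)$ with probability $2^{-n(x)}$, and $q(x)=0$ otherwise. Thus
\[
\E\int q=\int n2^{-n}\ge\frac{\kappa m}{2\lambda},\qquad
\E\int q^2=\int n^22^{-n}\le\frac12\int n\le\frac m{2\lambda}.
\]
Apply \eqref{average} and Proposition~\ref{PropCuts}.
\end{proof}

\section{Translation invariant case: fast rates force convexity}
\label{SecTranslation}

The estimator $N/\lambda$ always has risk at most $1/\lambda$. A single member with a thick boundary rules out any polynomial improvement of this rate.

\begin{theorem}
\label{ThmRough}
Let $\Fb$ be translation invariant, and suppose $|\partial F|>0$ for some $F\in\Fb$. Then there are arbitrarily large $\lambda$ with $R_\lambda\ge\lambda^{-1}(\log\lambda)^{-3}$.
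\end{theorem}

\begin{proof}
Translate $F$ so that $|\partial F\cap\Eb|=2v>0$. Put $U=F^c$ and $\psi(x,r)=|U\cap B(x,r)|$. For $x\in\partial F$ we have $\psi(x,r)>0$, because $U$ is open. By Lebesgue's density theorem, $\psi(x,r)=o(r^d)$ as $r\to0$ for almost all such $x$. Fix a large integer $k_0$ and choose $\rho\in(0,1)$ such that
\[
X=\{x\in\partial F\cap\Eb:\psi(x,2\rho)\le2^{-k_0}\rho^d\}
\]
has volume at least $v$.

\emph{Choice of a scale.} For $x\in X$ the intervals
\[
I_k(x)=\{r\in[\rho,2\rho]:2^{-k-1}<\psi(x,r)\rho^{-d}\le2^{-k}\},\qquad k\ge k_0,
\]
partition $[\rho,2\rho]$. Let $X_{k,r}$ be the set of $x\in X$ for which $I_k(x)$ contains both $r$ and $r+\rho k^{-2}$. For large $k_0$,
\[
\sum_{k\ge k_0}\frac1\rho\int_\rho^{2\rho}|X_{k,r}|\,dr\ \ge\ v\Big(1-\sum_{k\ge k_0}k^{-2}\Big)\ >\ \sum_{k\ge k_0}k^{-5/4}.
\]
We can therefore fix $k\ge k_0$ and $r$ with $|X_{k,r}|\ge k^{-5/4}$. Put $r'=r+\rho k^{-2}$ and $\tau=2^k\rho^{-d}$.

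\emph{Construction of the cuts.} Let $S$ be a PPP of intensity $\tau$ on $B(0,r')$ and define
\[
A=\{x\in\Eb:x+S\subseteq F\},\qquad C_t=A\setminus(F-t),\quad t\in B(0,r).
\]
Let $\mu$ be $\tau$ times Lebesgue measure on $B(0,r)$. Its total mass is $O(2^k)$. We have $q(x)=\tau\psi(x,r)\Ind_A(x)$ and $\P(x\in A)=e^{-\tau\psi(x,r')}$ for $x\in\Eb$. On $X_{k,r}$ both $\tau\psi(x,r)$ and $\tau\psi(x,r')$ lie in $(1/2,1]$. Using also $y^2e^{-y}\le1$, we obtain
\[
\E\int q\ge\frac{k^{-5/4}}{2e},\qquad \E\int q^2\le1 .
\]

\emph{The cuts are small.} Fix $t$ and cover $\Eb+t$ by $O((k^2/\rho)^d)$ cubes $Q$ of diameter $\rho k^{-2}$. If $x+t\in Q$, then $Q\subseteq B(x,r')$ and so $\psi(x,r')\ge|U\cap Q|$. Since $\P(x,y\in A)^2\le\P(x\in A)\P(y\in A)$,
\[
\big(\E|C_t|^2\big)^{1/2}\le\int_\Eb\Ind_U(x+t)e^{-\tau\psi(x,r')/2}dx
\le\sum_Q|U\cap Q|e^{-\tau|U\cap Q|/2}\lesssim k^{2d}2^{-k},
\]
each summand being at most $1/\tau$. Set $\lambda=2^kk^{-4d-2}$ and discard the cuts of volume greater than $1/\lambda$. This reduces $\E\int q$ by at most $\lambda\int\E|C_t|^2\mu(dt)\lesssim k^{-2}$. By \eqref{average}, some realisation of the remaining cuts has $W\gtrsim k^{-5/2}$. Proposition~\ref{PropCuts} gives $R_\lambda\gtrsim\lambda^{-1}(\log\lambda)^{-5/2}$, with a constant depending only on $d$. Let $k_0\to\infty$.
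\end{proof}

\begin{theorem}
\label{ThmNonconvex}
Let $\Fb$ be translation invariant, and suppose that the interior of some member has a non-convex connected component. Then $\liminf_{\lambda\to\infty}\lambda^{5/3}R_\lambda>0$.
\end{theorem}

The proof is given in the Appendix. Its idea is that the complement of a non-convex component protrudes into it somewhere. Repeating this protrusion along a line at spacing $\delta$ creates about $1/\delta$ notches. We show that, after an erosion and for a suitable direction of the line, each notch admits a cut of volume of order $\delta^3$.

\begin{remark}
\label{RemGap}
By Theorems~\ref{ThmRough} and~\ref{ThmNonconvex}, if a translation invariant family has $R_\lambda=o(\lambda^{-5/3})$, then every member has a null boundary and an interior with convex components.
\end{remark}

For the parametric rate more can be said. Let $\Sb$ be the set of unit vectors $u$ for which there are $F\in\Fb$ and a ball $B(x,r)\subseteq F$, $r>0$, with $x+ru\in\partial F$. A \emph{polyhedron with normals in} $\Sb$ is an intersection of half-spaces whose outer unit normals lie in $\Sb$; we allow $\varnothing$ and $\R^d$.

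\begin{theorem}
\label{ThmParametric}
Let $\Fb$ be translation invariant. If $\Sb$ has at least $k\ge8c_1$ elements, then
\begin{equation}
\label{directions}
\liminf_{\lambda\to\infty}\lambda^2R_\lambda\ge c_0k/8 .
\end{equation}
If $R_\lambda=O(\lambda^{-2})$, then $\Sb$ is finite, every member has a null boundary, and every component of its interior is an open polyhedron with normals in $\Sb$.
\end{theorem}

\begin{proof}
Put the origin at the centre of $\Eb$ and take distinct $u_1,\dots,u_k\in\Sb$. By shrinking the tangent balls and translating, we find $r\in(0,1/4]$ and $F_j\in\Fb$ with $B(-2ru_j,4r)\subseteq F_j$ and $2ru_j\in\partial F_j$. Let $f_j=\dist(\cdot,F_j^c)$. For $t>0$ the set $\{f_j\ge t\}$ is an erosion of $F_j$ and belongs to $\Fb$. We have $f_j(su_j)=2r-s$ for $0\le s\le2r$, and $f_i(ru_j)>r$ for $i\ne j$. Choose $\eta\in(0,r/3)$ such that $f_i>r$ on $B(ru_j,3\eta)$ whenever $i\neq j$.

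Apply Lebesgue's differentiation theorem to the images of Lebesgue measure on $\Eb$ under the maps $(f_i,f_j)$. It yields $t_1,\dots,t_k\in(r-\eta,r)$ such that the cuts
\[
C_j(s)=\{x\in A:f_j(x)<t_j+s\}\quad\text{of}\quad A=\Eb\cap\bigcap_j\{f_j\ge t_j\}
\]
satisfy $|C_i(s)\cap C_j(s)|=O(s^2)$ as $s\to0$, for all $i\ne j$.

For $w\perp u_j$ with $|w|<\eta$, consider the segment from $w+(r-2\eta)u_j$ to $w+(r+2\eta)u_j$. It lies in $B(ru_j,3\eta)\subseteq\Eb$. Along it the $1$-Lipschitz function $f_j$ passes from above $r+\eta$ to below $r-\eta$. Hence $|C_j(s)|\gtrsim s$ for $s<\eta$. Moreover, $|C_j(s)|$ is continuous in $s$. Indeed, each point of a level set $\{f_j=t\}$, $t>0$, lies on the boundary of an open ball on which $f_j<t$, so the level set has no density point. For large $\lambda$ we can thus choose $s_j=O(1/\lambda)$ with $|C_j(s_j)|=1/\lambda$. The overlaps have volume $O(\lambda^{-2})$, and Corollary~\ref{CorCuts} with $\kappa=1/2$ proves \eqref{directions}.

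Now let $R_\lambda=O(\lambda^{-2})$. Then $\Sb$ is finite and Remark~\ref{RemGap} applies. Let $G\ne\R^d$ be a component of $F^\circ$, so that $G$ is convex and $\partial G\subseteq\partial F$. Put $h(u)=\sup_{x\in G}\langle x,u\rangle$ and
\[
P=\{x:\langle x,u\rangle<h(u)\text{ for all }u\in\Sb\}\supseteq G .
\]
For $x\in G$, the direction $u$ from $x$ to a nearest point of $\partial G$ lies in $\Sb$, and convexity gives $\dist(x,\partial G)=h(u)-\langle x,u\rangle\ge\dist(x,P^c)$. Letting $x$ approach $\partial G$ shows that $\partial G\cap P=\varnothing$. As $P$ is connected, $G=P$.
\end{proof}

\section{Motion invariant case: the convex rate}
\label{SecMotion}

\begin{theorem}
\label{ThmMotion}
Let $\Fb$ be motion invariant with a proper member of positive volume. Then
\[
\limsup_{\lambda\to\infty}\ \lambda^{(d+3)/(d+1)}R_\lambda>0 .
\]
If some proper member has an interior point, the same holds with $\liminf$.
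\end{theorem}

The second assertion rests on a geometric lemma.

\begin{lemma}
\label{LemBalls}
If $\Fb$ is motion invariant and a proper member has an interior point, then $\Fb$ contains all closed balls of sufficiently small radius.
\end{lemma}

\begin{proof}
Let $0\in F^\circ$, $U=F^c\neq\varnothing$ and $b=\dist(0,U)$. Fix $0<s\le b/2$ and put $Z=\{z:B(z,s)\subseteq F\}\supseteq B(0,b-s)$. It suffices to find, for each $D>s$, points $z\in Z$ and $y\in U$ with $|z-y|=D$. Indeed, for every $x$ with $|x|=D$ a rigid motion then takes $(z,y)$ to $(0,x)$, and the image of $F$ contains $B(0,s)$ but not $x$. The intersection of all these images is $B(0,s)$.

If $D\le b$, take $y\in U$ with $|y|<b+D-s$ and put $z=(1-D/|y|)y$. Let $D>b$ and suppose that there is no such pair. Then $F$ contains every sphere of radius $D$ centred in $Z$. The centres in $B(0,s)$ show that $F$ contains the shell $\{D-s\le|x|\le D+s\}$, so $Z$ contains the sphere $\{|z|=D\}$. As $d\ge2$, the spheres of radius $D$ with these centres cover $B(0,2D)$. Thus $b\ge2D$, a contradiction.
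\end{proof}

\begin{proof}[Proof of Theorem~\ref{ThmMotion}]
If no proper member has an interior point, then some member satisfies $|\partial F|=|F|>0$, and Theorem~\ref{ThmRough} applies.

Otherwise put the origin at the centre of $\Eb$, and choose $r\in(0,1/2]$ such that $\Fb$ contains the balls of radii $r$ and $2r$. Let $A=B(0,r)$. For a unit vector $u$ and $0<h<r$, the cut $C_u=A\setminus B(-(r+h)u,2r)$ satisfies
\[
\{x\in A:\langle x,u\rangle>r-h\}\subseteq C_u\subseteq\{x\in A:\langle x,u\rangle>r-2h\}.
\]
The second inclusion holds because $x\in C_u$ implies $\langle x,u\rangle>\frac{3r^2}{2(r+h)}-\frac{r+h}2\ge r-2h$. For small $h$ both caps have volume of order $h^{(d+1)/2}$, and there are $m\asymp h^{-(d-1)/2}$ directions whose larger caps are disjoint. Take $h=c\lambda^{-2/(d+1)}$ with $c$ small. Corollary~\ref{CorCuts} gives $R_\lambda\gtrsim m\lambda^{-2}\asymp\lambda^{-(d+3)/(d+1)}$.
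\end{proof}

\begin{remark}
If the family in Lemma~\ref{LemBalls} is also invariant under dilations, it contains all balls and hence all compact convex sets. Its risk is then at least that of the convex class for every $\lambda$.
\end{remark}

\section{Classes of sets attaining the bounds}
\label{SecClasses}

\subsection{Convex sets}

The closed convex sets form a motion invariant family. By Theorem~3.2 of \citet{BR}, the oracle estimator has risk $O(\lambda^{-(d+3)/(d+1)})$ uniformly over the convex subsets of $\Eb$. The rate in Theorem~\ref{ThmMotion} is therefore attained.

\subsection{Sets lying under parabolas}

The exponent in Theorem~\ref{ThmNonconvex} is sharp in every dimension.

\begin{proposition}
Let $\Fb$ consist of all intersections of translates of the non-convex set $\{x\in\R^d:x_2\le x_1^2\}$. Then $R_\lambda\asymp\lambda^{-5/3}$ as $\lambda\to\infty$.
\end{proposition}

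\begin{proof}
Only the upper bound remains. Let $\Phi(x)=(x_1,x_2-x_1^2)$ and $\Eb'=\Phi(\Eb)$. Each translate of the given set is the preimage under $\Phi$ of a half-plane. So $\Phi$ turns the data into a planar PPP of intensity $\lambda$ on $K\cap\Eb'$, where $K\subseteq[-1,1]^2$ is convex and $|K\cap\Eb'|=|A|$.

Let $\widehat K$ be the convex hull of this process and $V$ its number of vertices. Given the vertices, the other points form a PPP of intensity $\lambda$ on $\widehat K\cap\Eb'$ \citep[Theorem~3.2 and Example~3.4]{LM}. As in \citet{BR}, the estimator $\E[N/\lambda\,|\,\widehat K]=|\widehat K\cap\Eb'|+V/\lambda$ is thus unbiased. By the law of total variance, its variance is $\E[Y]/\lambda$ with $Y=|(K\setminus\widehat K)\cap\Eb'|$.

The convex subsets of $[-1,1]^2$ have a Hausdorff $\eps$-net of cardinality at most $\exp(c\eps^{-1/2})$ \citep{Bronshtein}. One of the $\eps$-parallel sets of its elements, say $L$, satisfies $L\supseteq\widehat K$ and $|L\setminus\widehat K|\le c'\eps$. The set $(K\setminus L)\cap\Eb'$ contains no data point. A union bound gives $\P(Y>c'\eps+s)\le\exp(c\eps^{-1/2}-\lambda s)$. With $\eps=\lambda^{-2/3}$ we get $\E[Y]\lesssim\lambda^{-2/3}$.
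\end{proof}

\subsection{Polyhedra with fixed normals}

For sets with connected interiors, Theorem~\ref{ThmParametric} becomes a characterisation.

\begin{corollary}
Let $\Fb$ be translation invariant, and let every member have a connected (possibly empty) interior. Then $R_\lambda=O(\lambda^{-2})$ if and only if there is a finite set of directions such that every member agrees, up to a null set, with a polyhedron having normals in that set.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{ThmParametric}. Conversely, let the directions be $u_1,\dots,u_k$, $k\ge1$, and put
\[
\widehat P=\{x\in\Eb:\langle x,u_j\rangle\le\max_i\langle X_i,u_j\rangle\text{ for all }j\}.
\]
Almost surely $\widehat P\subseteq A$ up to a null set. The set $A\setminus\widehat P$ is covered by the $k$ sets $\{x\in A:\langle x,u_j\rangle>\max_i\langle X_i,u_j\rangle\}$. The volume of each is stochastically dominated by an exponential variable with mean $1/\lambda$. Hence $|\widehat P|$ has risk at most $2k^2/\lambda^2$.
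\end{proof}

\subsection{Intersections of Cantor slabs}

Recall the oracle estimator $\hv_{\rm oracle}=|\widehat A|+N_\partial/\lambda$ of \citet{Baldin}, where $\widehat A$ is the wrapping hull and $N_\partial$ is the number of points on its boundary.

\begin{theorem}
\label{ThmExample}
For every $d\ge2$ there is a compact nowhere dense set $\Gamma\subseteq[0,1]$ with $|\Gamma|\ge1/2$ such that the family of all intersections of congruent copies of $\Gamma\times\R^{d-1}$ has the following properties.
\begin{enumerate}
\item[(i)] $R_\lambda\lesssim\lambda^{-2}(\log\lambda)^{12}$ along a sequence $\lambda\to\infty$.
\item[(ii)] $R_\lambda\ge\lambda^{-1}(\log\lambda)^{-3}$ along another sequence $\lambda\to\infty$.
\item[(iii)] The worst case risk of $\hv_{\rm oracle}$ is at least $1/(2\lambda)$ for every $\lambda>0$.
\end{enumerate}
\end{theorem}

The construction, given in the Appendix, deletes gaps in stages. At the $j$th chosen intensity, the gaps of stage $j$ make an intersection negligible unless its copies fall into polylogarithmically many tight clusters. Within a cluster, all later stages together act almost like one half-space. The data therefore resemble a sample from a model with few parameters.

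\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{ThmNonconvex}}

Let $G$ be a non-convex component of $F_0^\circ$, where $F_0\in\Fb$, and let $U_0=F_0^c$.

\emph{Step 1: a triangle.} Take two points of $G$ not joined by a segment in $G$, and a polygonal path in $G$ between them with the fewest edges. Its first two edges are sides of a non-degenerate triangle whose third side leaves $G$, and hence meets $\overline{U_0}$. Prolong the two sides slightly and then shift the triangle slightly. We obtain a triangle with two sides in $G$ and a point of $U_0$ in its relative interior.

Choose affine coordinates $(a,h,z)\in\R\times\R\times\R^{d-2}$ in which this triangle is $\Delta\times\{0\}$, with $\Delta=\{|a|\le h\le1\}$, and the sides in $G$ are the slanted ones. Denote the point of $U_0$ by $(a_0,h_0,0)$ and put $\theta_0=(1-h_0)/8$. We use the Euclidean structure of these coordinates. Volumes change by a constant factor, which does not affect the argument. For $d=2$ the variable $z$ is omitted.

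Let $P$ be the $(a,h)$-plane, $U_\eps=U_0+\{w\in P:|w|<\eps\}$ and $\mathbf B=B(0,\operatorname{diam}\Eb+3)$. Fix $\eps>0$ so small that $\overline{U_\eps}$ misses the slanted sides, and such that the monotone function $t\mapsto|U_t\cap\mathbf B|$ is differentiable at $\eps$. Put $U=U_\eps$. Its complement $F$ is an erosion of $F_0$, so $F\in\Fb$. There are $\rho\in(0,\theta_0]$ and a ball $Z\subseteq\R^{d-2}$ about $0$, of radius at most one, such that for $z\in Z$ the slice $U^z=\{(a,h):(a,h,z)\in U\}$ contains $(a_0,h_0)$ and has distance at least $\rho$ from the slanted sides. Below, $\delta>0$ is small and implied constants do not depend on it.

\emph{Step 2: an upper bound for short chords.} For $|\theta|\le\theta_0$ put $e_\theta=(1,\theta,0)$ and
\[
G_\theta=\{y\in U\cap\mathbf B:\ y+\delta e_\theta\notin U,\ y-\delta e_\theta\notin U\}.
\]
Let $y\in G_\theta$, and let $w\in P$ be any vector with $|w|<\eps$ and $y-w\in U_0$. Then $|w\pm\delta e_\theta|\ge\eps$. Since $|e_\theta|^2\le2$, it follows that
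\[
|w|\ge\eps':=(\eps^2-2\delta^2)^{1/2},\qquad|\langle w,e_\theta\rangle|\le\delta .
\]
The first inequality confines $y$ to $\mathbf B\cap(U_\eps\setminus U_{\eps'})$, a set of volume $O(\delta^2)$. For $y$ in this set and one fixed choice of $w$, the second confines $\theta$ to a set of length $O(\delta)$. Therefore
\begin{equation}
\label{short}
\int_{-\theta_0}^{\theta_0}|G_\theta|\,d\theta=O(\delta^3).
\end{equation}

\emph{Step 3: a lower bound for isolated short chords.} Put $\gamma=\theta_0\delta/8$ and, for $z\in Z$,
\[
\varphi_z(\theta)=\inf_{(a,h)\in U^z\cap\Delta}(h-\theta a),\qquad
D_z(\theta)=2\varphi_z(\theta)-\varphi_z(\theta+\gamma)-\varphi_z(\theta-\gamma).
\]
The function $\varphi_z(\theta)$ is upper semicontinuous in $z$, and concave and $1$-Lipschitz in $\theta\in\R$. Hence $D_z\ge0$, and cancellation of the three integrals gives $\int_{-\theta_0}^{\theta_0}D_z\le2\gamma^2$. By \eqref{short} and Markov's inequality, we can fix $\theta\in[-\theta_0,\theta_0]$ such that $|G_\theta|=O(\delta^3)$ and the set $Z'=\{z\in Z:D_z(\theta)\le6\gamma^2/\theta_0\}$ has at least half the measure of $Z$. Write $e=e_\theta$. For $z\in Z'$ define
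\[
H_z=\{(a,h):h-\theta a<\varphi_z(\theta)+\gamma^2\},\qquad K_z=U^z\cap\Delta\cap H_z .
\]
On $\Delta\cap H_z$ we have $h<h_0+3\theta_0=1-5\theta_0$. Thus $K_z$ has distance at least $\rho$ from $\partial\Delta$.

For $(a,h),(a',h')\in K_z$, the definition of $\varphi_z$ gives
\[
\varphi_z(\theta+\gamma)<\varphi_z(\theta)+\gamma^2-\gamma a,\qquad
\varphi_z(\theta-\gamma)<\varphi_z(\theta)+\gamma^2+\gamma a'.
\]
Adding these yields $a-a'<D_z(\theta)/\gamma+2\gamma\le\delta$. Let $K=\bigcup_{z\in Z'}K_z\times\{z\}$. A shift by $se$ with $|s|\le\rho/2$ keeps a point of $K_z$ in $\Delta\cap H_z$ and changes $a$ by $s$. Consequently
\begin{equation}
\label{isolated}
y+se\in F\qquad\text{for all }y\in K,\ \ \delta\le|s|\le\rho/2 .
\end{equation}

To bound the volume of $K$, take a point of $K_z$ with $h-\theta a<\varphi_z(\theta)+\gamma^2/2$. It lies in an open disc $O\subseteq U^z$ of radius $\eps$. The convex set $O\cap H_z$ contains this point and misses $\partial\Delta$, so it is contained in $K_z$. It includes a circular segment of depth $\gamma^2/4$, whose area is of order $\gamma^3$. Hence $|K|\gtrsim\delta^3$.

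\emph{Step 4: the cuts.} Fix $\sigma\in(0,\rho]$ such that $\Eb$ contains a ball of radius $2\sigma$. For some $y_0\in\Delta\times Z$ the set $K'=K\cap B(y_0,\sigma)$ has volume $\gtrsim\delta^3$. By translation invariance we may move the window so that $B(y_0,2\sigma)\subseteq\Eb$. With $m=\lfloor\sigma/(4\delta)\rfloor$ define
\[
A=\Eb\cap\bigcap_{j=0}^m(F+2j\delta e),\qquad C_j=A\setminus\big(F+(2j-1)\delta e\big),\quad 1\le j\le m .
\]
By construction $C_j\subseteq G_\theta+(2j-1)\delta e$, so $|C_j|\le c\delta^3$ for a constant $c$. The set $K'+(2j-1)\delta e$ lies in $\Eb$. By \eqref{isolated} it is contained in $C_j$ and meets no other $C_i$. Choose $\delta$ with $c\delta^3=1/\lambda$. Corollary~\ref{CorCuts} gives $R_\lambda\gtrsim m\lambda^{-2}\asymp\lambda^{-5/3}$. \qed

\subsection{Proof of Theorem~\ref{ThmExample}}

Let $\mathcal L$ be the compact set of functions $\ell(x)=\langle x,u\rangle+b$ with $|u|=1$ and $\ell(\Eb)\cap[0,1]\ne\varnothing$. We equip it with the supremum norm on $\Eb$, and call a subset \emph{$t$-separated} if its mutual distances exceed $t$. The non-empty members of $\Ab$ have the form
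\[
A(S,\Gamma)=\{x\in\Eb:\ell(x)\in\Gamma\text{ for all }\ell\in S\},\qquad S\subseteq\mathcal L .
\]
Implied constants in this proof depend only on $d$. We use two elementary bounds, valid for distinct $\ell,\ell'\in\mathcal L$ and measurable $I\subseteq\R$:
\begin{equation}
\label{slabs}
|\Eb\cap\ell^{-1}(I)|\lesssim|I|,\qquad|\Eb\cap\{|\ell-\ell'|\le t\}|\lesssim t/\|\ell-\ell'\| .
\end{equation}

For an integer $Q\ge2$ put $w(y)=Q^{-2(Q+1-\lceil Qy\rceil)}$ on $(0,1]$. This step function is non-decreasing, at most $Q^{-2}$, and satisfies $w(y+1/Q)=Q^2w(y)$. Its values are integer multiples of $w_*=Q^{-2Q}$. The following lemma describes one stage of the construction.

\begin{lemma}
\label{LemStage}
Let $Q\ge2$ and $n\ge1$ be integers, $\eta>0$ and $\xi=e^{-nw_*}+\eta$. There is a finite union $\Gamma\subseteq[0,1]$ of closed intervals and points, with $|\Gamma|\ge1-1/Q$ and containing no interval of length $1/Q$, such that every non-empty $S\subseteq\mathcal L$ satisfies one of the following.
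\begin{enumerate}
\item[(a)] $|A(S,\Gamma)|\le\xi$.
\item[(b)] There are an $\eta$-net $\ell_1,\dots,\ell_m\in S$ of $S$, $m\le n$, and non-decreasing functions $\nu_i:(0,1]\to\{1,\dots,n,\infty\}$ such that, for all convex $B\subseteq\Eb$,
\[
\Big||A(S,\Gamma)\cap B|-\int_Bg\Big|\le\xi,\qquad g(x)=\prod_{i=1}^m\exp\big(-(\nu_iw)(\ell_i(x))\big).
\]
Here a factor is read as zero if $\ell_i(x)\notin(0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $K$ be a large multiple of $2Q$, and let $v\to0$ with $1/v$ a multiple of $K$. The terms $o(1)$ refer to this limit and are uniform in $S$ and $B$. Divide the block $J_k=((k-1)/K,k/K]$, $1\le k\le K$, into cells of length $v^k$. Delete the interior of each cell independently with probability $1-e^{-w}$, where $w$ takes its value on the block. Let $\Gamma$ be what remains of $[0,1]$, and put $p_T(x)=\P(x\in A(T,\Gamma))$. We claim that, in probability,
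\begin{equation}
\label{lln}
\sup_{\#T\le n^2}\ \sup_{B\text{ convex}}\Big||A(T,\Gamma)\cap B|-\int_Bp_T\Big|\to0 .
\end{equation}

Changing the status of a cell of length $s$ changes the volume by $O(n^2s)$, and the squared lengths sum to at most $v$. By the bounded differences inequality \citep{McDiarmid}, a deviation larger than $t$ has probability at most $2\exp(-ct^2/(n^4v))$ for fixed $T$ and $B$. Moving each element of $T$ by at most $v^{K+1}$ changes both terms by $O(n^2v)$, by \eqref{slabs}. So it suffices to consider a number of sets $T$ polynomial in $1/v$. The convex subsets of $\Eb$ have a finite $t$-net in the symmetric difference metric. A union bound proves \eqref{lln}.

For each $v$ fix a realisation such that the left side of \eqref{lln} is $o(1)$. Taking for $T$ the first coordinate function shows that $|\Gamma\cap J_k|=\int_{J_k}e^{-w}+o(1)$. For small $v$ we therefore have $|\Gamma|\ge1-1/Q$, and $\Gamma$ contains no block, hence no interval of length $1/Q$.

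Suppose that $S$ has a $v^{1/2}$-separated subset $T$ of size $n$. By \eqref{slabs}, outside a set of volume $o(1)$, no two elements of $T$ send $x$ to the same cell. There $p_T(x)\le e^{-nw_*}$, and \eqref{lln} gives (a).

Otherwise $S$ is covered by fewer than $n$ balls of radius $v^{1/2}$ centred in $S$. Let $S_1,\dots,S_m$ be the classes of the equivalence relation on $S$ generated by $\|\ell-\ell'\|\le v^{1/2}$. Then $m<n$, and each class has diameter at most $3nv^{1/2}$. Pick $\ell_i\in S_i$. These form an $\eta$-net for small $v$.

For $0\le k\le K$ let $n_{i,k}$ be the largest size of a $v^{k+1/2}$-separated subset of $S_i$. On $J_k$ put $\nu_i=n_{i,k}$ if $n_{i,k}\le n$, and $\nu_i=\infty$ otherwise. Call $k$ \emph{critical} for $i$ if $n_{i,k-1}\le n$ and $n_{i,k-1}<n_{i,k}$. Each $i$ has at most $n$ critical indices. So the points $x$ for which some $\ell_i(x)$ lies in a block critical for $i$ have total volume $O(n^2/K)$. Fix $K$ so that this is at most $\eta/2$. Where some $\ell_i(x)\notin[0,1]$, both $g$ and the indicator of $A(S,\Gamma)$ vanish. It remains to treat the at most $K^n$ convex pieces
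\[
B'=\{x\in B:\ell_i(x)\in J_{k_i}\text{ for all }i\}
\]
with no $k_i$ critical for $i$. Outside a set of volume $o(1)$, all elements of $S_i$ map $x\in B'$ into $J_{k_i}$.

If $n_{i,k_i}>n$ for some $i$, then $g=0$ on $B'$ and $n_{i,k_i-1}>n$. Take $n$ elements of $S_i$ that are $v^{k_i-1/2}$-separated. By \eqref{slabs} they send $x\in B'$ to distinct cells, outside a set of volume $o(1)$. Hence $|A(S,\Gamma)\cap B'|\le e^{-nw_*}|B'|+o(1)$.

In the remaining case $n_{i,k_i-1}=n_{i,k_i}\le n$ for all $i$. Let $T_i\subseteq S_i$ be a $v^{k_i-1/2}$-separated set of this size. It is also a maximal $v^{k_i+1/2}$-separated set, and hence a $v^{k_i+1/2}$-net of $S_i$. Put $T=\bigcup_iT_i$. By \eqref{slabs}, for $x\in B'$ outside a set of volume $o(1)$, the elements of $T$ send $x$ to the interiors of distinct cells, and every element of $S$ sends $x$ to one of these interiors. At such points $p_T=g$, and the indicators of $A(S,\Gamma)$ and $A(T,\Gamma)$ agree. Thus \eqref{lln} gives $|A(S,\Gamma)\cap B'|=\int_{B'}g+o(1)$. Summing over the pieces proves (b) for small $v$.
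\end{proof}

\emph{Step 1: construction of $\Gamma$.} Start with $\eta_0=1$. At stage $j\ge1$ put $Q_j=\lceil2^{j+1}/\eta_{j-1}\rceil$ and $\Gamma_{<j}=[0,1]\cap\Gamma_1\cap\dots\cap\Gamma_{j-1}$. Choose an integer $\lambda_j$ such that $\log\lambda_j$ exceeds both $Q_j^{2Q_j}$ and the number of boundary points of $\Gamma_{<j}$. Set
\[
\eta_j=\lambda_j^{-4d-4},\qquad n_j=\lceil(4d+4)(\log\lambda_j)^2\rceil,
\]
and let $\Gamma_j$ be given by Lemma~\ref{LemStage} for $Q_j,n_j,\eta_j$. The corresponding error satisfies $\xi_j\le2\eta_j\le2/Q_j$, and $\sum_{k>j}1/Q_k\le\eta_j$. The set $\Gamma=\bigcap_j\Gamma_j$ is compact and nowhere dense, and $|\Gamma|\ge1-\sum_j1/Q_j\ge1/2$.

\emph{Step 2: each stage acts on a cluster like a half-space.} Let $S'\subseteq\mathcal L$ be non-empty and within distance $\eps$ of some $\ell\in\mathcal L$. We claim that for each $k$ there is $y_k\in[0,1]$ such that, within $\Eb$ and up to sets of volume $O(1/Q_k)$,
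\begin{equation}
\label{sandwich}
\{\eps<\ell<y_k-\eps\}\subseteq A(S',\Gamma_k)\subseteq\{-\eps\le\ell\le y_k+\eps\}.
\end{equation}
In case (a) of the lemma take $y_k=0$. In case (b), write $Q=Q_k$ and $\Psi=w\sum_i\nu_i$. This function is non-decreasing and satisfies $\Psi(y+1/Q)\ge Q^2\Psi(y)$. Take $y_k=\sup\{y:\Psi(y)\le1/Q\}$, with $\sup\varnothing=0$. Then $g\ge1-1/Q$ on $\{\eps<\ell<y_k-\eps\}$ and $g\le e^{-Q}$ on $\{\ell>y_k+\eps+1/Q\}$. Applying (b) to these two convex sets, and \eqref{slabs} to the remaining slab of width $1/Q$, proves \eqref{sandwich}.

\emph{Step 3: reduction to a finite model.} Fix $j$, and write $\lambda,\eta,n,w_*$ for the quantities of stage $j$. Note that $w_*\ge1/\log\lambda$. Let $A=A(S,\Gamma)$, and suppose first that $S$ falls under case (b) for $\Gamma_j$, with net $\ell_1,\dots,\ell_m$ and function $g$.

By \eqref{slabs}, the sets $A(S,\Gamma_{<j})$ and $A(\{\ell_1,\dots,\ell_m\},\Gamma_{<j})$ differ by volume $O(n^2\eta)$. Apply \eqref{sandwich} to $S'=\{\ell\in S:\|\ell-\ell_i\|\le\eta\}$ and intersect over $k>j$. The result differs by volume $O(\eta)$ from a slab $\Eb\cap\{0\le\ell_i\le b_i\}$, where $b_i=\inf_{k>j}y_k$. Hence $A$ differs by volume $O(n^2\eta)$ from $A(S,\Gamma_j)\cap P$, where
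\[
P=\{x\in\Eb:\ell_i(x)\in\Gamma_{<j}\cap[0,b_i]\text{ for all }i\}.
\]
Up to a null set, $P$ is a union of $O(n^{2d})$ convex cells of an arrangement of $O(n^2)$ hyperplanes. So $f=g\Ind_P$ satisfies
\begin{equation}
\label{weak}
\Big|\int_B(\Ind_A-f)\Big|\lesssim n^{2d}\eta\qquad\text{for all convex }B\subseteq\Eb .
\end{equation}

The function $f$ is a product of at most $n$ factors $\gamma_i\circ\ell_i$. Each $\gamma_i$ is a step function supported in $[0,1]$, with $O(n)$ jumps and values in $\{0\}\cup\{e^{-kw_*}:k=0,\dots,n/w_*\}$. Round each $\ell_i$ to a fixed $\eta$-net of $\mathcal L$ of cardinality $\eta^{-O(1)}$, and each jump point to a multiple of $\eta$. This changes $f$ by $O(n^2\eta)$ in $L^1$ and preserves \eqref{weak}. Let $\mathcal G$ be the set of all functions so obtained, together with the constants $0$ and $1$. These constants give \eqref{weak} in case (a) and for $A\in\{\varnothing,\Eb\}$. Thus every $A\in\Ab$ satisfies \eqref{weak} for some $f\in\mathcal G$, and
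\[
\log\#\mathcal G\lesssim n^2\log\lambda\lesssim(\log\lambda)^5 .
\]

\emph{Step 4: proof of (i).} Partition $\Eb$ into cubes of side $\lambda^{-4}$, and move each data point to an independent uniform position in its cube. This produces a PPP with intensity $\lambda\bar a$, where $\bar a$ is the cube-wise average of $\Ind_A$. Since $f$ jumps only across $O(n^2)$ hyperplanes, \eqref{weak} gives
\[
\|\bar a-f\|_1\lesssim\lambda^{4d}n^{2d}\eta+n^2\lambda^{-4}\lesssim\lambda^{-3}.
\]
So the new process is within total variation distance $O(\lambda^{-2})$ of a PPP with intensity $\lambda f$, and $|A|=\int f+O(\lambda^{-3})$.

Let $\widehat f$ maximise the likelihood of the new process over $\mathcal G$. Under the intensity $\lambda f$, the probability that $f'$ has at least the likelihood of $f$ is bounded by the Hellinger affinity $\exp(-\frac\lambda2\int(\sqrt f-\sqrt{f'})^2)$. Distinct positive values of functions in $\mathcal G$ differ by a factor of at least $e^{w_*}$. Hence, pointwise,
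\[
\big(\sqrt f-\sqrt{f'}\big)^2\ge\tanh(w_*/4)\,|f-f'|\ge\frac{|f-f'|}{5\log\lambda}.
\]
It follows that $\P(\|\widehat f-f\|_1>t)\le\#\mathcal G\,\exp(-\lambda t/(10\log\lambda))$, and therefore $\E\|\widehat f-f\|_1^2\lesssim\lambda^{-2}(\log\lambda)^{12}$. The estimator $\int\widehat f$ takes values in $[0,1]$, so passing to the true law adds $O(\lambda^{-2})$ to its risk. Averaging over the auxiliary randomisation does not increase the risk. This proves (i) along $(\lambda_j)$.

\emph{Step 5: proof of (ii) and (iii).} The set $\Gamma\times\R^{d-1}$ equals its boundary, so (ii) follows from Theorem~\ref{ThmRough}.

For (iii) take $A=\Gamma\times[0,1]^{d-1}$. Almost surely the first coordinates $X_{i,1}$ of the data are density points of $\Gamma$, so $T=\{t:X_{i,1}+t\in\Gamma\text{ for all }i\}$ has positive measure. For $t\in T$ the member $(\Gamma-t)\times\R^{d-1}$ contains the data. Thus the projection $Y$ of $\widehat A$ to the first axis satisfies $Y+T\subseteq\Gamma$. By the theorem of \citet{Steinhaus}, a sum of two sets of positive measure contains an interval. Hence $|Y|=0$, so that $|\widehat A|=0$ and $N_\partial=N$. The oracle estimator equals $N/\lambda$, and its risk is $|\Gamma|/\lambda\ge1/(2\lambda)$. \qed

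\end{document}
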